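# A Short Proof of Uniform Validity for Inference on Winners

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the principal theorem in the online appendix to Andrews, Kitagawa, and McCloskey (2024), henceforth AKM. The theorem, which comprises their Propositions 10–12 and Corollaries 1–2, says that conditional, projection and hybrid inference on a winner are uniformly asymptotically valid, with estimated variances and unbounded means. We clear the denominator of the truncated normal pivot and then apply one elementary inequality three times. Section A defines the procedures and states AKM's other central result, finite-sample optimality (their Proposition 7), which we also prove directly. Section B states the theorem, discusses earlier work, and gives an extension to general conditioning events. Section C contains the proofs, which use no result from AKM.

## A Conditional Inference

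This section describes AKM's procedures in the normal model. Let $\Theta$ be finite, and let $X,Y\in\mathbb R^{\Theta}$ be jointly normal with mean $\mu=(\mu_X,\mu_Y)$ and known, possibly singular, variance $\Sigma$. The winner is $\hat\theta=\operatorname{argmax}_\theta X(\theta)$ and the target is $\mu_Y(\hat\theta)$. Write $\nu$ for the standard normal distribution.

### A.1 Estimators and Confidence Intervals

Fix $\theta$ with $\Sigma_Y(\theta)=Var(Y(\theta))>0$, and set
$$\sigma=\sqrt{\Sigma_Y(\theta)},\qquad b=Cov(X,Y(\theta))/\sigma .$$
Unless stated otherwise, $\mathcal X=\{x:x(\theta)\ge x(\theta')\text{ for all }\theta'\}$ is the set on which $\theta$ wins. Given a cutoff $c\in(0,\infty]$ and a candidate value $m$ for $\mu_Y(\theta)$, define
$$T=\frac{Y(\theta)-m}{\sigma},\qquad Z=X-bT,\qquad S=\{s\in\mathbb R:\ Z+bs\in\mathcal X,\ |s|\le c\}, \tag{1}$$
and, when $\nu(S)>0$,
$$p(m)=\frac{\nu(S\cap[T,\infty))}{\nu(S)} .$$
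The substitution $y=m+\sigma s$ shows that $1-p(m)$ is AKM's truncated normal distribution function evaluated at $Y(\theta)$.

Let $\alpha,\beta\in(0,1)$, and let $c_\beta(\Sigma)$ be the $1-\beta$ quantile of $\max_{\theta'}|\xi(\theta')|/\sqrt{\Sigma_Y(\theta')}$ for $\xi\sim N(0,\Sigma_Y)$. On the event $\hat\theta=\theta$ the procedures are as follows.

- **Conditional.** The estimator $\hat\mu_\alpha$ solves $p(m)=\alpha$ with $c=\infty$, and $CI_{ET}=[\hat\mu_{\alpha/2},\hat\mu_{1-\alpha/2}]$.
- **Projection.** The interval is $CI_P^\beta=[Y(\theta)-c_\beta(\Sigma)\sigma,\ Y(\theta)+c_\beta(\Sigma)\sigma]$.
- **Hybrid.** The estimator $\hat\mu^H_\alpha$ solves $p(m)=\alpha$ with $c=c_\beta(\Sigma)$. For $\beta<\alpha$, $CI^H_{ET}=[\hat\mu^H_a,\hat\mu^H_{1-a}]$ with $a=\frac{\alpha-\beta}{2(1-\beta)}$.

### A.2 Optimality in the Normal Model

Here $\mathcal X$ may be any Borel set for which $A=\{X\in\mathcal X\}$ has positive probability. This covers conditioning on the winner together with any further function of $X$. An estimator $\hat\mu^*$ is conditionally $\alpha$-quantile-unbiased if $Pr_\mu\{\hat\mu^*\ge\mu_Y(\theta)\mid A\}=\alpha$ for all $\mu$.

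**Assumption 1**
*The parameter space for $\mu$ is a translate of the column space of $\Sigma$.*

**Proposition 1**
*The estimator $\hat\mu_\alpha$ is conditionally $\alpha$-quantile-unbiased. Under Assumption 1, if $\hat\mu^*$ is any other such estimator, then*
$$E_\mu[L(\hat\mu_\alpha,\mu_Y(\theta))\mid A]\le E_\mu[L(\hat\mu^*,\mu_Y(\theta))\mid A]$$
*for every $\mu$ and every loss $L(d,\mu_Y(\theta))$ that is quasiconvex in $d$ and minimized at $d=\mu_Y(\theta)$.*

AKM deduce this from two theorems of Pfanzagl (1994), after factoring a degenerate normal density by means of pseudoinverses. Section C.4 needs neither those theorems nor the factorization. Its mechanism, completeness followed by a Neyman–Pearson comparison, is the classical one of Lehmann and Scheffé (1955) and Pfanzagl, and we claim no novelty for it.

## B Uniform Asymptotic Validity

This section drops exact normality. Data drawn from $P\in\mathcal P_n$ yield statistics $(X_n,Y_n)$ and an estimated variance matrix $\widehat\Sigma_n$. A subscript $n$ on an object from Section A means that it is computed from $(X_n,Y_n,\widehat\Sigma_n)$. Ties are broken arbitrarily, and estimators take arbitrary values where they are undefined. The set $\Theta$ is fixed.

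**Throughout, $o(1)$, $o_p(1)$, and "with probability tending to one" are uniform over $P\in\mathcal P_n$.** The following conditions are AKM's Assumptions 6–8.

**Assumption 2**
*There are vectors $\mu_n(P)=(\mu_{X,n}(P),\mu_{Y,n}(P))$ and matrices $\Sigma(P)$ such that, for $\xi_P\sim N(0,\Sigma(P))$,*
$$\eta_n=\sup_{P\in\mathcal P_n}\sup_f\left|E_Pf\big((X_n,Y_n)-\mu_n(P)\big)-Ef(\xi_P)\right|\to0,$$
*where $f$ ranges over the 1-Lipschitz functions with $|f|\le1$.*

**Assumption 3**
*$\widehat\Sigma_n-\Sigma(P)=o_p(1)$.*

**Assumption 4**
*For some $\bar\lambda\in(0,\infty)$, all $n$, and all $P\in\mathcal P_n$, the diagonal entries of $\Sigma(P)$ lie in $[1/\bar\lambda,\bar\lambda]$, and*
$$\sqrt{\Sigma_X(\theta;P)\Sigma_X(\theta';P)}-\Sigma_X(\theta,\theta';P)\ge1/\bar\lambda\quad\text{whenever }\theta\ne\theta'.$$

The means are unrestricted, and $\Sigma(P)$ may be singular.

### B.1 Main Result

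Asymptotic validity of the truncated normal pivot of Lee et al. (2016) was shown by Tibshirani et al. (2018) for bounded means and by Markovic, Xia, and Taylor (2017) for convergent means. Tian and Taylor (2017) allow growing dimension, under an assumption that controls the pivot's denominator. McCloskey (2024) extends hybrid intervals, with unbounded means, to affine selection rules. Bakshi et al. (2026) obtain asymptotic results for winners chosen by a randomized rule.

The closest proof is AKM's. It reduces to subsequences along which the centered means converge, possibly to $-\infty$. It then derives the limit law of the endpoints of $S$, checks continuity of the pivot in those endpoints, and reassembles the conditional statements (their Lemmas 5–9). The endpoints involve division by $b(\theta)-b(\theta')$, which can vanish in the limit, so several cases arise.

We work instead with
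$$H=\nu(S\cap[T,\infty))-\alpha\,\nu(S), \tag{2}$$
which has the sign of $p(m)-\alpha$. Unlike $p(m)$, this quantity is Lipschitz in $(T,S)$, where the distance between sets is the $\nu$-measure of their symmetric difference. That distance is the probability that the sets disagree about a fresh normal draw, so the argument that controls the selection event controls $S$ as well. Moreover, $H$ has density at most one on the selection event. As a result we need no subsequences, infinite means, endpoint formulas or lower bound on $\nu(S)$, and one argument covers all three procedures.

The ratio form of $p(m)$ is standard (Fithian, Sun, and Taylor, 2014), as is the pairing of a coupling with a density bound (e.g. Chernozhukov, Chetverikov, and Kato, 2014). The contribution here is the use of (2) and the fresh draw.

Write $\tau_n=\mu_{Y,n}(\hat\theta_n;P)$ for the target, and let $B_n=\{\tau_n\in CI^\beta_{P,n}\}$.

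**Theorem 1**
*Under Assumptions 2–4, the following hold for all $\theta\in\Theta$ and $\alpha,\beta\in(0,1)$.*

*(i) For the conditional procedures,*
$$\begin{aligned}Pr_P\{\hat\mu_{\alpha,n}\ge\tau_n,\ \hat\theta_n=\theta\}&=\alpha\,Pr_P\{\hat\theta_n=\theta\}+o(1),\\ Pr_P\{\tau_n\in CI_{ET,n},\ \hat\theta_n=\theta\}&=(1-\alpha)\,Pr_P\{\hat\theta_n=\theta\}+o(1).\end{aligned}$$
*Unconditionally, $Pr_P\{\hat\mu_{\alpha,n}\ge\tau_n\}=\alpha+o(1)$ and $Pr_P\{\tau_n\in CI_{ET,n}\}=1-\alpha+o(1)$.*

*(ii) For the projection interval, $Pr_P\{B_n\}\ge1-\beta+o(1)$.*

*(iii) For the hybrid estimator,*
$$\begin{gathered}Pr_P\{\hat\mu^H_{\alpha,n}\ge\tau_n,\ \hat\theta_n=\theta,\ B_n\}=\alpha\,Pr_P\{\hat\theta_n=\theta,\ B_n\}+o(1),\\ \left|Pr_P\{\hat\mu^H_{\alpha,n}\ge\tau_n\}-\alpha\right|\le\max\{\alpha,1-\alpha\}\beta+o(1).\end{gathered}$$

*(iv) For the hybrid interval with $\beta<\alpha$,*
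$$\begin{gathered}Pr_P\{\tau_n\in CI^H_{ET,n},\ \hat\theta_n=\theta,\ B_n\}=\frac{1-\alpha}{1-\beta}\,Pr_P\{\hat\theta_n=\theta,\ B_n\}+o(1),\\ 1-\alpha+o(1)\le Pr_P\{\tau_n\in CI^H_{ET,n}\}\le\frac{1-\alpha}{1-\beta}+o(1).\end{gathered}$$

Since $Pr\{E\cap C\}-\alpha Pr\{C\}=(Pr\{E\mid C\}-\alpha)Pr\{C\}$, these are exactly AKM's probability-weighted conditional guarantees.

### B.2 Additional Conditioning Events

AKM leave aside asymptotics with further conditioning variables, because their argument would have to be adapted to each case. Ours extends under a single condition on the boundary of the event.

**Proposition 2**
*Let Assumptions 2–4 hold and fix $\theta$. Let $\mathcal X_n$ be nonrandom Borel sets such that, for $X\sim N(\mu_{X,n}(P),\Sigma_X(P))$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}Pr\{\operatorname{dist}(X,\partial\mathcal X_n)\le\varepsilon\}=0. \tag{3}$$
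*Then the conditional estimator built from $\mathcal X_n$ satisfies*
$$Pr_P\{\hat\mu_{\alpha,n}\ge\mu_{Y,n}(\theta;P),\ X_n\in\mathcal X_n\}=\alpha\,Pr_P\{X_n\in\mathcal X_n\}+o(1).$$

## C Proofs

We first record three elementary lemmas, then prove the uniformity results, and finally prove Proposition 1.

### C.1 Auxiliary Lemmas

The first two lemmas are the usual test inversion and probability integral transform, written in terms of $H$. They hold for any Borel set $\mathcal X$. The third is the inequality that drives the proof.

**Lemma 1**
*Let $J=\{h\in\mathbb R:X+bh\in\mathcal X\}$. Suppose that $0$ is interior to $J$, or that $c=\infty$ and $J$ has positive Lebesgue measure on both sides of $0$. Then $p(m)=\alpha$ has a unique solution $\hat\mu$, which increases with $\alpha$ and satisfies $|Y(\theta)-\hat\mu|<c\sigma$. For every $m$ with $|T|\le c$, $H$ has the sign of $m-\hat\mu$.*

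**Lemma 2**
*In the normal model with $m=\mu_Y(\theta)$, for every Borel set $D\subseteq\mathbb R$,*
$$Pr\{T\in S,\ H\in D\mid Z\}=\operatorname{Leb}\big(D\cap[-\alpha\nu(S),(1-\alpha)\nu(S)]\big).$$
*In particular, $Pr\{T\in S,\ H<0\}=\alpha Pr\{T\in S\}$ and $Pr\{T\in S,\ |H|\le\varepsilon\}\le2\varepsilon$.*

**Lemma 3**
*For any random variables $V,V'$, any event $E$, and any $\varepsilon>0$,*
$$Pr\{E,\ VV'\le0\}\le Pr\{E,\ |V|\le\varepsilon\}+Pr\{|V'-V|>\varepsilon\}.$$
*Hence, if $V$ has uniformly bounded density on $E$ and $V'-V=o_p(1)$, then $Pr\{E,\ VV'\le0\}=o(1)$.*

### C.2 Proofs for Auxiliary Lemmas

**Proof of Lemma 1** The set $J$ does not depend on $m$. For $|T|<c$, substituting $s=T+h$ gives
$$\frac{p(m)}{1-p(m)}=\frac{\int_{J\cap(0,\,c-T)}e^{-Th-h^2/2}\,dh}{\int_{J\cap(-c-T,\,0)}e^{-Th-h^2/2}\,dh}.$$
Both integrals are positive and continuous in $T$. The numerator is strictly decreasing and tends to zero as $T\uparrow c$. The denominator is strictly increasing and tends to zero as $T\downarrow-c$. Thus $p$ increases continuously and strictly from 0 to 1 as $m$ crosses $(Y(\theta)-c\sigma,Y(\theta)+c\sigma)$. For finite $c$, $p$ equals 0 and 1 at the respective endpoints, and takes no value in $(0,1)$ beyond them. Finally, $H=\nu(S)(p(m)-\alpha)$. □

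**Proof of Lemma 2** The variable $T\sim N(0,1)$ is uncorrelated with $Z$, hence independent of it. Given $Z$, the event $T\in S$ therefore has probability $\nu(S)$. If this is positive, then conditional on the event, $p(m)$ is uniform on $[0,1]$ by the probability integral transform. So $H$ is uniform on the stated interval, whose length is $\nu(S)$. □

**Proof of Lemma 3** If $VV'\le0$, then $|V|\le|V'-V|$. For the second claim, let $n\to\infty$ and then $\varepsilon\downarrow0$. □

### C.3 Proofs for Uniformity Results

We use the standard coupling theorem of Strassen (1965); see Dudley (2002, Section 11.6). Let $Q,Q'$ be laws on $\mathbb R^k$ with $Q(F)\le Q'(F^\varepsilon)+\varepsilon$ for all closed $F$, where $F^\varepsilon$ is the closed $\varepsilon$-neighborhood of $F$. Then there exist $W\sim Q$ and $W'\sim Q'$ with $Pr\{\|W-W'\|>\varepsilon\}\le\varepsilon$.

**Proof of Theorem 1**

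*Step 1: Coupling.* Let $\varepsilon_n=\sqrt{\eta_n}+1/n$. For large $n$, applying Assumption 2 to $f=\max\{\varepsilon_n-\operatorname{dist}(\cdot,F),0\}$ verifies Strassen's condition with $\varepsilon=\varepsilon_n$. We may therefore place $(X_n,Y_n,\widehat\Sigma_n)$ on the same space as a vector
$$(X,Y)\sim N(\mu_n(P),\Sigma(P))\quad\text{with}\quad(X_n,Y_n)-(X,Y)=o_p(1),$$
drawing $\widehat\Sigma_n$ from its conditional law given $(X_n,Y_n)$.

Fix $\theta$ and set $m=\mu_{Y,n}(\theta;P)$. Objects without a subscript are computed from $(X,Y,\Sigma(P))$. Take either $c=c_n=\infty$, or $c=c_\beta(\Sigma(P))$ and $c_n=c_\beta(\widehat\Sigma_n)$.

The quantities $\sigma$, $b$ and $c_\beta$ are continuous in $\Sigma$ wherever its diagonal is positive. For $c_\beta$, note that it is a quantile of $\|\Gamma^{1/2}e\|_\infty$, where $\Gamma$ is the correlation matrix of $Y$ and $e\sim N(0,I)$. This variable is continuous in $\Gamma$ and has support $[0,\infty)$, so its quantile is unique and continuous in $\Gamma$. Assumption 4 confines $\Sigma(P)$ to a compact set of matrices with positive diagonal. By Assumption 3, the plug-in errors in $\sigma$, $b$ and $c_\beta$ are therefore $o_p(1)$. Since $\sigma_nT_n=\sigma T+o_p(1)$ and $T\sim N(0,1)$, we obtain
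$$T_n-T=o_p(1),\qquad Z_n-Z=o_p(1). \tag{4}$$

*Step 2: The selection event and the truncation set.* Write $S=\{s:g(s)\ge0\}$, where the vector $g(s)$ lists the differences $(Z+bs)(\theta)-(Z+bs)(\theta')$ for $\theta'\ne\theta$ and, if $c$ is finite, $c-s$ and $c+s$. The entries of $g(T)$ are $X(\theta)-X(\theta')$ and $c\mp T$. By Assumption 4 and the arithmetic–geometric mean inequality, they are normal with variance at least $\min\{2/\bar\lambda,1\}$. Their densities are thus uniformly bounded, whatever their means.

By (4), $g_n(T_n)-g(T)=o_p(1)$. Lemma 3 shows that, with probability tending to one, corresponding entries of $g_n(T_n)$ and $g(T)$ are nonzero and have the same sign. In that case $X_n(\theta)$ is not tied with any other entry of $X_n$, so Lemma 1 applies whenever $\hat\theta_n=\theta$. It also follows that the events
$$C_n=\{\hat\theta_n=\theta,\ |T_n|\le c_n\}\quad\text{and}\quad C=\{T\in S\}\quad\text{satisfy}\quad Pr\{C_n\triangle C\}=o(1). \tag{5}$$

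Now draw $\zeta\sim N(0,1)$ independently of everything else. Since $(Z,\zeta)$ has the same law as $(Z,T)$, the vector $g(\zeta)$ has the same law as $g(T)$. Also $g_n(\zeta)-g(\zeta)=o_p(1)$. A second use of Lemma 3 gives
$$E[\nu(S_n\triangle S)]=Pr\{\zeta\in S_n\triangle S\}=o(1). \tag{6}$$

*Step 3: The sign of $H$.* We have $H=\int_S(1\{s\ge T\}-\alpha)\,\nu(ds)$. The integrand and the density of $\nu$ are bounded by one in absolute value, so (4) and (6) give
$$|H_n-H|\le\nu(S_n\triangle S)+|T_n-T|=o_p(1).$$
By Lemma 2, $H$ has density at most one on $C$. A third use of Lemma 3 gives $Pr\{C,\ HH_n\le0\}=o(1)$. Let $\hat\mu_n$ solve $p_n(\cdot)=\alpha$. Lemma 1, Lemma 2 and (5) now yield
$$Pr\{C_n,\ \hat\mu_n\ge m\}=Pr\{C,\ H<0\}+o(1)=\alpha Pr\{C\}+o(1)=\alpha Pr\{C_n\}+o(1), \tag{7}$$
and likewise with $\hat\mu_n>m$ in place of $\hat\mu_n\ge m$.

*Step 4: Conclusions.* On $C_n$ we have $m=\tau_n$. For $a<1/2$, subtract the strict version of (7) at level $a$ from (7) at level $1-a$. This shows that the interval between the two estimators covers $\tau_n$, jointly with $C_n$, with probability $(1-2a)Pr\{C_n\}+o(1)$.

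With $c=\infty$ we have $C_n=\{\hat\theta_n=\theta\}$, which proves (i); the unconditional claims follow by summing over $\theta$. With $c=c_\beta$ we have $C_n=\{\hat\theta_n=\theta\}\cap B_n$, which proves the first claims in (iii) and (iv).

In the latter case, the union over $\theta$ of the events $C$ contains the event that $|T|\le c$ for every $\theta$, which has probability at least $1-\beta$. Summing (5) over $\theta$ proves (ii). Summing (7) gives
$$Pr\{\hat\mu^H_{\alpha,n}\ge\tau_n\}-\alpha=E\big[(1\{\hat\mu^H_{\alpha,n}\ge\tau_n\}-\alpha)1\{B_n^c\}\big]+o(1),$$
so (ii) completes (iii). Finally, $CI^H_{ET,n}\subseteq CI^\beta_{P,n}$ whenever Lemma 1 applies. Summing the first claim of (iv) thus gives coverage $\frac{1-\alpha}{1-\beta}Pr\{B_n\}+o(1)$, and (ii) completes (iv). □

**Proof of Proposition 2** Take $c=\infty$ and $C_n=\{X_n\in\mathcal X_n\}$. Only Step 2 changes. Both $Z+bT$ and $Z+b\zeta$ have the law of $X$, and they are within $o_p(1)$ of $X_n$ and $Z_n+b_n\zeta$ respectively. By (3), with probability tending to one, each lies with its counterpart in an open ball that misses $\partial\mathcal X_n$. Such a ball is contained in $\mathcal X_n$ or in its complement. This gives (5), (6), and the hypothesis of Lemma 1 on $C_n$. Step 3 then gives (7). □

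### C.4 Proof for the Normal Model

**Proof of Proposition 1** Here $c=\infty$ and $A=\{T\in S\}$. By Lemma 2, $0<p(\mu_Y(\theta))<1$ almost surely on $A$, so $J=S-T$ has positive measure on both sides of zero. Lemma 1 therefore applies, and together with Lemma 2 it gives quantile-unbiasedness.

For optimality, fix any $m\in\mathbb R$. Multiply $\Sigma^{1/2}$ on the right by an orthogonal matrix to obtain $M$ with $MM'=\Sigma$ whose row for $Y(\theta)$ is $(\sigma,0,\dots,0)$. Choose $\mu^0$ in the parameter space with $\mu^0_Y(\theta)=m$. Under Assumption 1 the model can be written
$$\begin{pmatrix}X\\Y\end{pmatrix}=\mu^0+M\begin{pmatrix}T\\R\end{pmatrix},\qquad\begin{pmatrix}T\\R\end{pmatrix}\sim N\left(\begin{pmatrix}\delta\\\rho\end{pmatrix},I\right),$$
where $(\delta,\rho)$ is unrestricted and $\delta=(\mu_Y(\theta)-m)/\sigma$. The $X$-block of the first column of $M$ is $Cov(X,T)=b$. Hence $Z$ and $S$ depend on $R$ alone.

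Allowing $\hat\mu^*$ to be randomized, define
$$\Delta(T,R)=1\{T\in S\}\big(1\{H\le0\}-Pr\{\hat\mu^*\ge m\mid X,Y\}\big),$$
so that $E[\Delta]=Pr\{A,\ \hat\mu_\alpha\ge m\}-Pr\{A,\ \hat\mu^*\ge m\}$. When $\delta=0$, this vanishes for all $\rho$ because both estimators are quantile-unbiased. A bounded function with mean zero under every $N(\rho,I)$ vanishes almost everywhere, by uniqueness of Laplace transforms. Thus $\int\Delta(t,r)\,\nu(dt)=0$ for almost every $r$.

Fix such an $r$ with $\nu(S)>0$. As a function of $T$, $H$ falls continuously and monotonically from $(1-\alpha)\nu(S)$ to $-\alpha\nu(S)$. So $H\le0$ exactly when $T\ge q$, for some finite $q$. Then $\Delta(t,r)\ge0$ for $t\ge q$ and $\Delta(t,r)\le0$ for $t<q$, whence
$$\delta\int\Delta(t,r)e^{\delta t}\,\nu(dt)=\int\Delta(t,r)\,\delta\,(e^{\delta t}-e^{\delta q})\,\nu(dt)\ge0 .$$
The left side is zero if $\nu(S)=0$. Since $N(\delta,1)$ has $\nu$-density proportional to $e^{\delta t}$, integrating over $r$ gives $\delta E[\Delta]\ge0$.

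Now fix $\mu$ and vary $m$. We have shown that, given $A$, $\hat\mu_\alpha$ is no more likely than $\hat\mu^*$ to fall in $[m,\infty)$ when $m>\mu_Y(\theta)$, or in $(-\infty,m)$ when $m<\mu_Y(\theta)$. By monotone limits, the same holds for every half-line that excludes $\mu_Y(\theta)$. For each $\ell$ at least as large as the minimal loss, quasiconvexity makes $\{d:L(d,\mu_Y(\theta))>\ell\}$ a disjoint union of at most two such half-lines. Therefore
$$Pr_\mu\{L(\hat\mu_\alpha,\mu_Y(\theta))>\ell\mid A\}\le Pr_\mu\{L(\hat\mu^*,\mu_Y(\theta))>\ell\mid A\},$$
and integrating over $\ell$ completes the proof. □
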